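# THE ORACLE COMPLEXITY OF ACTIVE SET METHODS WITH EXACT FACE MINIMIZATION FOR SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many face minimizations an active set method needs to minimize a smooth convex function over the nonnegative orthant of $R^n$. The methods considered start at the origin. Each iteration releases an arbitrary nonempty set of bounds whose multipliers have the wrong sign, and minimizes exactly over the enlarged face. The release rule may use unlimited computation and all local information about the objective at past iterates. In the worst case over objectives and exact face solvers, the best deterministic rule takes $2^{\Theta(n)}$ iterations, and the best randomized rule takes $2^{\Theta(\sqrt n)}$ iterations in expectation. The deterministic lower bound holds for strongly convex objectives. The tight randomized lower bound uses the solver's freedom to choose among several minimizers. For strongly convex objectives, where that freedom is absent, every randomized rule needs $2^{\Omega(n^{1/4})}$ iterations on some instance, with probability tending to one.

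**Key words.** Active set method, convex optimization, pivot rule, oracle complexity, lower bound, smoothing function

**AMS subject classifications.** 90C25, 90C60, 65K05, 68Q17

## 1. Introduction.

An active set method solves an inequality constrained problem through a sequence of problems on faces of the feasible set. The classical methods of Lawson and Hanson [13] and Wolfe [19] release one constraint at a time. Moré and Toraldo [16] and Hager and Zhang [9] use gradient projection to release many at once. Zhang and Chen [20] built a smoothing method for non-Lipschitz problems on a scheme of the second kind, treating the face solver as a black box. Under linear independence and a strong second-order condition, they proved that a convergent run of their scheme for smooth problems eventually uses only the face solver [20, Theorem 2.6]. That theorem does not say how many faces are searched beforehand. We ask whether any way of choosing the released constraints makes this number polynomial.

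For convex quadratic problems, lower bounds are known for particular rules. De Loera, Haddock and Rademacher [2] gave an exponential example for Wolfe's method, and Disser and Mosis [6] treated several further insertion rules. Disser et al. [4] proved lower bounds for classes of simplex rules based on rankings. Exponential bounds for all rules with single releases appear in [5, 1], but the problems there are nonconvex.

On the positive side, Kalai [12] and Matoušek, Sharir and Welzl [15] found randomized subexponential algorithms for linear programming. Gärtner [8] obtained the bound $2^{O(\sqrt n)}$ for abstract optimization problems, together with an exponential deterministic lower bound. His oracle may return any improvement, however small, rather than the optimum of a face. Subexponential lower bounds for specific randomized rules are given in [14, 7]. For acyclic unique sink orientations of cubes, the nearly quadratic lower bound of [18] was recently improved to a superpolynomial one, valid also for randomized algorithms [21]; see [10] for upper bounds. These results count single pivots or oracle queries. They do not by themselves limit a method that releases many constraints and then solves the whole face problem in one step.

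We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega:=R^n_+, \tag{1.1}$$

where $f$ is smooth and convex with bounded level sets. In section 2 we define the methods. They release constraints only at face minimizers, and their release rules see $f$ only locally, at the iterates. For this class we prove the following.

- Every deterministic rule takes $2^{\lfloor n/2\rfloor+1}-2$ iterations on some strongly convex function (Theorem 3.1). No rule takes more than $2^n$.
- For large $n$, every randomized rule takes at least $2^{\sqrt n/8}$ expected iterations for some convex function and some exact face solver (Theorem 4.3). One randomized rule takes at most $e^{24\sqrt n}$ for all functions and solvers (Theorem 4.6).
- Every randomized rule takes at least $2^{n^{1/4}/3}$ iterations, with probability tending to one, on some strongly convex function (Theorem 4.5).

The main result is Theorem 4.3. It shows that the square root in the exponent of the Kalai–Gärtner bound cannot be improved in this model, even with block releases. To our knowledge, no superpolynomial lower bound for all release rules in this model has been published. The upper bound adapts the algorithms of [12, 8], and is included to establish tightness.

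All three lower bounds use two blocks of variables and a smoothed maximum. Only the block that lags behind limits the objective, so releasing all of its bounds merely passes the bottleneck to the other block. The hard functions are not quadratic and have exponentially many pieces. We make no claim about explicitly given linear or quadratic programs.

We use the following notation. Let $[n]=\{1,\dots,n\}$ and $g=\nabla f$. For $G\subseteq[n]$, the vector $1_G$ is the indicator of $G$, and $x(G)=\sum_{i\in G}x_i$. We put

$$\Omega_G=\{x\in\Omega:\operatorname{supp}x\subseteq G\},\qquad V(x)=\{i: x_i=0,\ g_i(x)<0\}.$$

Two functions have the same *germ* along a set if they agree on a neighborhood of it.

## 2. Active set methods with exact face minimization.

**Assumption 2.1.** The function $f:R^n\to R$ is convex and continuously differentiable, and its level sets in $\Omega$ are bounded.

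### 2.1. Structure of the methods.

Call $x\in\Omega$ *face-stationary* if $g_i(x)=0$ for all $i\in\operatorname{supp}x$. By convexity, such a point minimizes $f$ over $\Omega_G$, for $G\supseteq \operatorname{supp}x$, if and only if $V(x)\cap G=\emptyset$.

**Algorithm 2.1** Active set method with exact face minimization

1. Set $x^0=0$ and $k=0$.
2. If $V(x^k)=\emptyset$, stop.
3. Choose a nonempty $W_k\subseteq V(x^k)$, and set $G_k=\operatorname{supp}x^k\cup W_k$.
4. Obtain $x^{k+1}\in\operatorname{argmin}\{f(x):x\in\Omega_{G_k}\}$. Increase $k$ and go to step 2.

Every iterate is face-stationary and $f$ decreases strictly. Hence no support is repeated, and the algorithm solves (1.1) in fewer than $2^n$ iterations.

A projected gradient step from a face-stationary point releases exactly $V(x^k)$, whatever the positive step size. Thus $W_k=V(x^k)$ describes the cycle consisting of one projected gradient step and an exact solution of the face problem [20, (2.9)]. Runs of the method in [20] with inexact face solves, or with several consecutive projected gradient steps, lie outside our model.

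DEFINITION 2.2. *A deterministic release rule is a map that assigns $W_k$ to any sequence of points $x^0,\dots,x^k$ and germs at these points. A randomized release rule also depends on a random seed, independent of $f$. A face solver for $f$ is a map that assigns to each $G$ a minimizer of $f$ over $\Omega_G$.*

A rule therefore has access to the whole history, including derivatives of all orders. If $f$ is strongly convex, there is only one face solver.

### 2.2. A smoothing function for the maximum.

We use the regularized maximum; see [3, Lemma I.5.18]. Let $\xi_1,\xi_2,\dots$ be independent random variables with a common even $C^\infty$ density supported in $[-1/16,1/16]$. Put

$$\operatorname{smax}(y_1,\dots,y_q)=\mathbb E\max_j(y_j+\xi_j).$$

LEMMA 2.3. *Let $a_1,\dots,a_q$ be convex $C^\infty$ functions, called pieces, and let $F=\operatorname{smax}(a_1,\dots,a_q)$. Then $F$ is convex and $C^\infty$, and $F\ge\max_j a_j$. Pieces that lie more than $1/8$ below the largest piece at a point can be deleted without changing $F$ near that point. If only one piece remains, then $F$ equals it near that point.*

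*Proof.* The function smax is a mollification of the maximum, so it is smooth, convex and nondecreasing in each argument. Since $\mathbb E\xi_j=0$, it dominates each argument and is the identity for $q=1$. An argument more than $1/8$ below another never attains the perturbed maximum, and such a gap persists nearby by continuity. ∎

In each construction below, $T$ is the number of stages, and

$$\Delta=8n,\qquad M=\Delta(T+1),\qquad E(x)=\tfrac12\|x\|^2+x([n]).$$

## 3. Deterministic release rules.

THEOREM 3.1. *Let $n\ge2$ and $T=2^{\lfloor n/2\rfloor+1}-2$. For every deterministic release rule there is a strongly convex $C^\infty$ function $f$ on which Algorithm 2.1 takes exactly $T$ iterations, with*

$$f(x^0)-f(x^k)\le\frac{k+1}{T}\Big(f(x^0)-\min_\Omega f\Big),\qquad 0\le k\le T. \tag{3.1}$$

*This remains true if the rule also knows the germs of $f$ along all faces searched so far. Moreover, whenever $|W_k|=1$, the point $x^{k+1}$ is the only face-stationary point of $\Omega_{G_k}$ with value below $f(x^k)$.*

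*Proof.* Let $N^0,N^1\subseteq[n]$ be disjoint blocks of size $m=\lfloor n/2\rfloor$, and write $N_k=N^{k\bmod 2}$. We construct sets $D_k\subseteq N_k$, starting with $D_0=D_1=\emptyset$. Each $D_k$ will be inclusion-minimal among the subsets of $N_k$ that differ from $D_{k-2},D_{k-4},\dots$. Choosing a minimal unused set is the idea of Gärtner's adversary [8].

By induction, the used subsets of each block form a downward closed family. Hence

$$D_k\not\subseteq D_j\quad\text{if } j<k\text{ and } j\equiv k \pmod 2. \tag{3.2}$$

The whole block is the last of its $2^m$ subsets to be used. So $D_k\ne N_k$ for $k<T$, and $D_k=N_k$ for $k=T,T+1$.

Put $B_k=D_k\cup D_{k+1}$ and $V_k=N_k\setminus D_k$. We will arrange that $x^k=1_{B_k}$ and $V(x^k)=V_k$. When the rule selects $W_k\subseteq V_k$, the set $D_k\cup W_k$ is unused by (3.2). We take $D_{k+2}$ to be a minimal unused subset of it. With $G_{-1}=\emptyset$, this gives

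$$B_k\subseteq G_{k-1},\qquad G_{k-1}\cap V_k=\emptyset. \tag{3.3}$$

Fix a convex nonincreasing $C^\infty$ function $\varphi$ that equals $-2t$ for $t\le2$ and is constant for $t\ge3$. Then $-6\le\varphi\le0$ on $R_+$. Define

$$\psi_k(x)=-\Delta k+\sum_{i\in B_k}\varphi(x_i),\qquad a_k(x)=\psi_k(x)-Mx(V_k)\qquad(0\le k\le T),$$

$$b_{k,i}(x)=\psi_k(x)-\tfrac14-Mx_i-Mx(V_{k+1})\qquad(0\le k<T,\ i\in B_k\cap B_{k+1}).$$

Let $f$ be the sum of $E$ and the smax of all these pieces. It is strongly convex and $C^\infty$.

We first check that the construction is not circular. Before $W_k$ is selected, the sets $D_0,\dots,D_{k+1}$ are fixed. So are the pieces $a_j$ with $j\le k$ and $b_{j,i}$ with $j<k$. On $\Omega_{G_{k-1}}$, (3.3) gives

$$a_k=\psi_k\ge-\Delta k-6n,\qquad b_{k,i}\le a_k-\tfrac14,$$

and every piece with index greater than $k$ is at most $-\Delta(k+1)$. By Lemma 2.3, the germ of $f$ along this face is determined by the pieces already fixed. We can therefore compute the rule's choice of $W_k$ before defining the remaining pieces.

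Next consider the point $1_{B_k}$. By (3.2), $B_k$ meets $V_j$ for every $j<k$. Thus the pieces $a_j$ with $j<k$, and $b_{j,i}$ with $j<k-1$, are at most $-M$ there. The same holds for $b_{k-1,i}$, because $i\in B_k$. Hence $f=E+a_k$ near $1_{B_k}$, and

$$g_i(1_{B_k})=\begin{cases}0,& i\in B_k,\\ 1-M,& i\in V_k,\\ 1,&\text{otherwise.}\end{cases}$$

By (3.3), $1_{B_k}$ is the minimizer over $\Omega_{G_{k-1}}$. So $x^k=1_{B_k}$ and $V(x^k)=V_k$, and the algorithm stops exactly at $k=T$. The identity $f(x^k)=-\Delta k-|B_k|/2$ gives (3.1).

Finally, let $W_k=\{h\}$, and let $y\in\Omega_{G_k}$ satisfy $f(y)<f(x^k)$. Then $y_h>0$. Suppose that $y_i=0$ for some $i\in B_k\cap B_{k+1}$. Since $y(V_{k+1})=0$ and $t^2/2+t+\varphi(t)\ge-1/2$, we get

$$f(y)\ge E(y)+b_{k,i}(y)\ge-\Delta k-\tfrac14-\tfrac12(|B_k|-1)>f(x^k),$$

a contradiction. Hence $B_{k+1}\subseteq\operatorname{supp}y\subseteq G_k$. If $y$ is face-stationary, it minimizes $f$ over a subface of $\Omega_{G_k}$ containing $x^{k+1}$, so $y=x^{k+1}$. ∎

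By the last assertion, the bound also covers deterministic methods that release one bound and then descend to any face-stationary point. The solution of the hard instance satisfies linear independence, strict complementarity and the strong second-order condition.

*Remark 3.2.* Remembering a few recent faces does not remove the exponential behavior. Suppose that $G_k$ may be any subset of $\bigcup_{k-q<j\le k}(\operatorname{supp}x^j\cup V(x^j))$ that contains $\operatorname{supp}x^k$ and meets $V(x^k)$. Use $q+1$ blocks of size $m=\lfloor n/(q+1)\rfloor$ cyclically, put $B_k=D_k\cup\dots\cup D_{k+q}$, and choose $D_{k+q+1}\subseteq G_k\cap N_k$. Then (3.3) still holds, and the same proof gives $(q+1)(2^m-1)$ iterations.

## 4. Randomized release rules.

Against a randomized rule, the objective must be fixed before the run. We let each block carry a binary counter whose digits are hidden random tests. Counters are a familiar device in lower bounds for specific rules; see, for example, [7]. Here a test for a higher digit typically requires a larger set, so the lower digit is triggered first, whichever variables the rule releases.

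### 4.1. Two interleaved counters.

Partition $[n]$ into blocks $N^0,N^1$, each of size at least $m=\lfloor n/2\rfloor$. Fix an integer $L\ge2$ and put $T=2(2^L-1)$.

For $1\le t<2^L$, the *level* $\ell(t)$ is the exponent of the largest power of 2 dividing $t$. Put $t^-=t-2^{\ell(t)}$. Let $I(t)$ consist of the positive terms of $t,t^-,(t^-)^-,\dots$, and let $I(0)=\emptyset$. Finally, put

$$K(t)=\{v<2^L: v^-<t\le v\}.$$

LEMMA 4.1. *For $1\le t,v<2^L$ the following hold.*

(i) *$|I(t)|\le L$ and $I(t)\setminus\{t\}\subseteq I(t-1)$. If $v\in I(t)$, then $I(v)\subseteq I(t)$.*

(ii) *If $t\le t_1<2^L$, then $I(t_1)$ meets $K(t)$. The set $K(t)$ has at most one element of each level.*

(iii) *The integers strictly between $v^-$ and $v$ have level below $\ell(v)$. For $1\le i\le\ell(v)$, exactly $2^{i-1}$ of them have level $\ell(v)-i$.*

*Proof.* The map $t\mapsto t^-$ clears the lowest binary one. Clearing the lowest $\ell(t)$ ones of $t-1$ also gives $t^-$, and (i) follows. For (ii), take the smallest element of $I(t_1)$ that is at least $t$. Also, an element of $K(t)$ of level $\ell$ is the unique multiple of $2^\ell$ in $[t,t+2^\ell)$. For (iii), note that $\ell(v^-+s)=\ell(s)$ when $0<s<2^{\ell(v)}$. ∎

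For each $1\le t<2^L$ and $p\in\{0,1\}$, suppose that we are given a *lock* $(t,p)$. This is an upward closed, possibly empty, family of nonempty subsets of $N^p$. A set $G\subseteq[n]$ *opens* the lock if $G\cap N^p$ belongs to the family. It *completes* $(t,p)$ if it opens $(u,p)$ for all $u\in I(t)$. Every set completes $(0,p)$. Let $\lambda_p(G)$ be the largest $t$ such that $G$ completes $(t,p)$.

We identify $(t,p)$ with the *stage* $k=2(t-1)+p$, and write

$$N_k=N^p,\qquad \mathcal D_k=\{S\subseteq N^p:\lambda_p(S)<t\}.$$

Each $\mathcal D_k$ is downward closed. The stage of a set $G$ is

$$\rho(G)=\min\{2\lambda_0(G),\ 2\lambda_1(G)+1\}.$$

Equivalently, $\rho(G)$ is the first $k<T$ with $G\cap N_k\in\mathcal D_k$, or $T$ if there is none. If $\rho(G)=k<T$, we call $N_k$ the *lagging block* and $G\cap N_k$ the *lagging part* of $G$.

LEMMA 4.2. *Let $\psi_0,\dots,\psi_T$ be convex $C^\infty$ functions with $|\psi_k|\le2n$ on $\{0,1\}^n$. Let $F$ be the smax of $a_T=\psi_T-\Delta T$ and the pieces*

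$$a_{k,S}(x)=\psi_k(x)-\Delta k-|S|-Mx(N_k\setminus S)\qquad(0\le k<T,\ S\in\mathcal D_k). \tag{4.1}$$

*Then, near $1_G$, we have $F=a_{k,G\cap N_k}$ if $\rho(G)=k<T$, and $F=a_T$ if $\rho(G)=T$.*

*Proof.* Let $k=\rho(G)$. At $1_G$ the claimed piece is at least $-\Delta k-3n$, and the pieces of later stages are at most $-\Delta k-6n$. A piece $a_{j,S}$ with $G\cap N_j\not\subseteq S$ is at most $2n-M\le-\Delta k-6n$. This covers every piece with $j<k$, since $G\cap N_j\notin\mathcal D_j$ and $\mathcal D_j$ is downward closed. The remaining pieces have $j=k$ and $S\supsetneq G\cap N_k$, so they lie at least 1 below the claimed piece. Lemma 2.3 applies. ∎

### 4.2. The tight lower bound for convex functions.

THEOREM 4.3. *For all sufficiently large $n$ and every randomized release rule, there are a $C^\infty$ function satisfying Assumption 2.1 and a face solver for which Algorithm 2.1 takes at least $2^{\sqrt n/8}$ iterations in expectation. There is also such a pair for which it takes $2^{\Omega(\sqrt{n/\log n})}$ iterations with probability $1-o(1)$.*

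We draw the instance from a distribution that does not depend on the rule. Let $\Lambda\ge4$ be a power of 2, let $c=L\log_2(2\Lambda)$, and assume that $m\ge2Lc$. Put

$$\pi_\ell=\Lambda^{-\ell-1}\binom{Lc}{c}^{-1}.$$

Declare each $c$-element subset of $N^p$ a *key* of $(t,p)$ with probability $\pi_{\ell(t)}$, independently for all subsets and locks. A set opens a lock if it contains one of its keys.

Let $f$ be the function $F$ of Lemma 4.2 with $\psi_k=0$ for $k<T$ and $\psi_T(x)=\frac12\|x-1_{[n]}\|^2$. Since $f\ge a_T$, Assumption 2.1 holds. If $\rho(B)=k<T$, then the germ of $f$ at $1_B$ depends only on $k$ and $B$, and

$$g(1_B)=-M\,1_{N_k\setminus B}. \tag{4.2}$$

We now define the face solver. If $\rho(G)=T$, it returns $1_G$, which is a minimizer by Lemma 4.2. Otherwise let $k=\rho(G)$, and write $k-1$ as $(t',p')$, where $t'=0$ if $k=0$. Let $t''$ be the smallest integer $t''\ge t'$ such that $G$ completes $(t'',p')$. The solver returns $1_B$, where $B$ is chosen as follows.

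- If $|G\cap N^{p'}|\le Lc$, then $B=G$.
- Otherwise $B$ is the union of $G\cap N_k$ and, for each $u\in I(t'')$, the lexicographically first key of $(u,p')$ contained in $G$.

In both cases $\rho(B)=k$ and $B\cap N_k=G\cap N_k$. By (4.2), $1_B$ minimizes $f$ over $\Omega_G$.

Every run has the following properties while its stage is below $T$.

(P1) Only bounds of the lagging block are released, and the other block contains at most $Lc$ elements of the support.

(P2) The stage never decreases, and the lagging parts of the iterates at one stage form an increasing chain.

(P3) For each $p$, the number $\lambda_p(\operatorname{supp}x^i)$ is nondecreasing in $i$.

The first two follow from (4.2) and the definition of the solver. For (P3), a block loses elements only when it ceases to lag. If it lagged at stage $(t,p)$, its value was $t-1$, and the elements it retains complete some $(t'',p)$ with $t''\ge t$.

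LEMMA 4.4. *Suppose that two key systems agree on all locks $(u,p)$ with $u<s_p$, for $p=0,1$. Let $G$ have stage $(t,p)$, below $T$, in one of them, with $t''<s_{1-p}$. If $\lambda_p(G)<s_p$ in both systems, then the stage of $G$, the solver's answer and the germ at that answer are the same in both.*

*Proof.* Whether $G$ completes $(u,p)$ depends only on the locks of block $p$ with index at most $u$. Hence $\lambda_p(G)$ is the same in both systems. For the same reason, $t''$ is in both the first index from $t'$ onward that $G$ completes in the other block. The stages therefore agree, and the retained keys belong to locks on which the systems agree. ∎

*Proof of Theorem 4.3.* Fix the seed of the rule and an integer $s$ with $2\le s<2^L$. Say that the run *visits* $s$ if some iterate has stage $(s,0)$ or $(s,1)$. We claim that

$$\Pr(\text{the run visits }s)\ge\exp\Big(-\frac{4L+2}{\Lambda-2}\Big)-\delta,\qquad\delta=2^{L+1}e^{-2^L}. \tag{4.3}$$

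*Step 1: a truncated run.* Since $\binom mc\ge2^c\binom{Lc}c$ and $2^c=(2\Lambda)^L$, every lock has at least $2^L$ keys in expectation. So with probability at least $1-\delta$, every lock has a key.

Delete the keys of all locks $(u,p)$ with $u\ge s$, and call the run on the resulting instance the *truncated run*. It is independent of the deleted keys. If every remaining lock has a key, then a lagging part before stage $(s,0)$ is never a whole block. By (4.2), the truncated run then continues until it reaches stage $(s,0)$, which it cannot pass.

For $t<s$, let $S_{t,p}$ be the largest lagging part of an iterate of the truncated run at stage $(t,p)$. Consider also the iteration in which this run first reaches $(s,0)$. Let $H$ be the part of the support, just before that iteration, in the block that is not lagging. By (P1), $|H|\le Lc$. Any of these sets is taken to be empty if the corresponding stage is not attained.

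*Step 2: the sizes of the lagging parts.* We show that

$$\mathbb E\binom{|S_{t,p}|}{c}\le\frac1{\pi_{\ell(t)}}. \tag{4.4}$$

Condition on the keys of all locks other than $(t,p)$. Consider the auxiliary run obtained by also deleting the keys of $(t,p)$ from the truncated instance. By (P2), its lagging parts at stage $(t,p)$ form a chain $C_1\subset C_2\subset\cdots$, which is fixed under the conditioning.

Suppose that the truncated run attains stage $(t,p)$. By (P3), all its supports up to the last one at that stage satisfy $\lambda_p<t$. In each of the iterations producing them, either block $p$ lags in the answer and $\lambda_p(G)<t$, or it does not lag and $t''<t$. Lemma 4.4, with $s_p=t$ and $s_{1-p}=2^L$, shows inductively that the two runs agree up to that point. Hence $S_{t,p}$ is one of the $C_j$.

This set completes $(t-1,p)$ but not $(t,p)$. By Lemma 4.1(i), it contains no key of $(t,p)$. List the $c$-subsets of $N^p$ so that, for each $j$, those contained in $C_j$ form an initial segment. Then $\binom{|S_{t,p}|}c$ is at most the length of the initial run of non-keys. That length has expectation at most $1/\pi_{\ell(t)}$, which proves (4.4).

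*Step 3: restoring the deleted keys.* Let $\mathcal E$ be the event that, for every $v\in K(s)$:

- $S_{t,p}$ contains no key of $(v,p)$, for $p=0,1$ and all $v^-<t<s$;
- $H$ contains no key of $(v,0)$ or $(v,1)$.

Suppose that $\mathcal E$ holds and every lock has a key. We show that the true run visits $s$.

Let $S$ be a lagging part of the truncated run at a stage $(t,p)$ with $t<s$. Suppose that in the true instance $S$ completes some $(t_1,p)$ with $t_1\ge s$. By Lemma 4.1(i) and (ii), it completes $(v,p)$ and $(v^-,p)$ for some $v\in K(s)$. Since $v^-<s$, it completes $(v^-,p)$ in the truncated instance too, and so $v^-<t$. But $S\subseteq S_{t,p}$ contains a key of $(v,p)$, contrary to $\mathcal E$. Thus $\lambda_p(S)<s$ in the true instance.

By Lemma 4.4 with $s_0=s_1=s$, the true and truncated runs agree until they form the set $G$ that takes the truncated run to stage $(s,0)$. This set completes $(s-1,0)$ and $(s-1,1)$. Its part in one block is $H$, which completes no index at least $s$, by $\mathcal E$ and Lemma 4.1(ii). So the true stage of $G$ is $(s,0)$ or $(s,1)$.

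*Step 4: the probability of $\mathcal E$.* All locks appearing in $\mathcal E$ have index at least $s$, so their keys are independent of the truncated run. Since $1-\pi\ge e^{-2\pi}$ for $0\le\pi\le1/2$, the conditional probability of $\mathcal E$ given that run is at least $e^{-2Y}$, where

$$Y=\sum_{v\in K(s)}\pi_{\ell(v)}\Bigg[\binom{Lc}c+\sum_{p=0}^1\ \sum_{v^-<t<s}\binom{|S_{t,p}|}c\Bigg].$$

By (4.4) and Lemma 4.1(ii) and (iii),

$$\mathbb EY\le\sum_{\ell\ge0}\Lambda^{-\ell-1}+2L\sum_{i\ge1}2^{i-1}\Lambda^{-i}\le\frac{2L+1}{\Lambda-2}.$$

Jensen's inequality gives $\Pr(\mathcal E)\ge e^{-2\mathbb EY}$, and (4.3) follows.

*Step 5: the parameters.* The number of iterations is at least the number of visited values of $s$. Take $\Lambda=16$ and $L=\lfloor\sqrt{n/20}\rfloor$, so that $c=5L$ and $m\ge2Lc$. Since $e^{-2/7}>3/4$, the expected number of iterations is at least

$$(2^L-2)\big(e^{-1/7}(3/4)^L-\delta\big)\ge\tfrac12(3/2)^L$$

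for large $L$. Since $\log_2(3/2)/\sqrt{20}>1/8$, this exceeds $2^{\sqrt n/8}$ for large $n$.

For the second assertion, let $\Lambda$ be the least power of 2 with $\Lambda\ge L^2$, and take $L$ maximal subject to $m\ge2Lc$. Then $L=\Theta(\sqrt{n/\log n})$. By (4.3), each $s$ is missed with probability $O(1/L)$. By Markov's inequality, at least half of the $2^L-2$ values are visited with probability $1-O(1/L)$.

Both estimates hold for every seed. Averaging over the seed and then fixing a suitable key system proves each assertion. ∎

### 4.3. Strongly convex functions.

In the preceding construction $1_G$ is itself a minimizer over $\Omega_G$, and the solver chooses a sparser one. We now force variables back to zero by strictly positive multipliers, at the price of a smaller exponent.

THEOREM 4.5. *For all sufficiently large $n$ and every randomized release rule, there is a strongly convex $C^\infty$ function on which Algorithm 2.1 takes at least $2^{n^{1/4}/3}$ iterations with probability $1-o(1)$.*

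*Proof.* Let $L=\lfloor(n/64)^{1/4}\rfloor$ and $r=8L^3$, so that $m\ge4Lr$. For each lock, independently choose a uniformly random $r$-subset $R_{t,p}\subseteq N^p$. A set $G$ opens $(t,p)$ if

$$\frac{|G\cap R_{t,p}|}{r}\ge\frac12+\frac{\ell(t)}{2L}.$$

For the stage $k=(t,p)$, put $P_k=\bigcup_{u\in I(t)}R_{u,p}$, and let $P_{-1}=\emptyset$. Set $U_k=N_k\cup P_{k-1}$ for $k<T$, and $U_T=[n]$. Let $f=E+F$, where $F$ is given by Lemma 4.2 with $\psi_k(x)=-2x(U_k)$.

If $B\subseteq U_k$ and $\rho(B)=k<T$, that lemma shows that

$$g_i(1_B)=0\ \text{ on }B,\qquad g_i(1_B)<0\ \text{ on }U_k\setminus B,\qquad g_i(1_B)=1\ \text{ outside }U_k. \tag{4.5}$$

In particular, $1_B$ is the minimizer over every $\Omega_G$ with $G\cap U_k=B$.

Fix the seed. We define an *ideal run* on pairs $(k,B)$, starting from $(0,\emptyset)$ and ending when $k=T$. At the pair $(k,B)$, with $k=(t,p)$, the rule is shown the point $1_B$ and the germ of $E+a_{k,B\cap N_k}$ given by formula (4.1). It selects a nonempty $W\subseteq U_k\setminus B$, and we put $G=B\cup W$. The next pair is

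$$(k,G)\ \text{ if $G$ does not open }(t,p),\qquad (k+1,G\cap U_{k+1})\ \text{ otherwise.}$$

By induction and Lemma 4.1(i), every pair satisfies $B\subseteq U_k$, and $B$ completes stages $k-1$ and $k-2$. Suppose that, in addition,

$$B\cap N_k\in\mathcal D_k\quad\text{for every pair with }k<T. \tag{4.6}$$

Then $\rho(B)=k$ for these pairs, and (4.5) shows that the true run follows the ideal run throughout the stages below $T$. A whole block opens all its locks, so none of these iterates is optimal. The stage increases by at most one per iteration. Hence at least $T$ iterations are needed.

We claim that (4.6) holds unless one of the following events occurs.

(a) For some stage $j=(t,p)$, the set $P_j$ opens a lock $(v,p)$ with $v>t$.

(b) A set $G$ formed by the ideal run at some stage $(t,p)$ does not open $(t,p)$, but opens $(v,p)$ for some $v\in K(t)\setminus\{t\}$.

Indeed, on entering a stage $k\ge1$, the set $B\cap N_k$ is contained in $P_{k-2}$. It belongs to $\mathcal D_k$ unless (a) occurs. Every later set at that stage fails to open its lock. By Lemma 4.1(ii), its part in $N_k$ belongs to $\mathcal D_k$ unless (b) occurs.

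We use Hoeffding's inequality for sampling without replacement [11]. For a fixed $S\subseteq N^p$ and a uniform $r$-subset $R$, the ratio $|S\cap R|/r$ deviates from $|S|/|N^p|$ by at least $\varepsilon$ in a given direction with probability at most $e^{-2r\varepsilon^2}$.

In (a), the set $P_j$ has density at most $1/4$ in its block and is independent of $R_{v,p}$. Hence (a) has probability at most $T^2e^{-r/8}$.

For (b), condition on the random subsets of all stages before $(t,p)$. The sets formed at stage $(t,p)$ are an initial segment of a fixed sequence of at most $n$ sets, obtained by pretending that this lock never opens. Fix one of these sets and an element $v\in K(t)\setminus\{t\}$. By Lemma 4.1(iii), the threshold of $(v,p)$ exceeds that of $(t,p)$ by at least $1/(2L)$. So the density of the set is either at least $1/(4L)$ above the lower threshold, or at least $1/(4L)$ below the upper one. In either case, the event in (b) has probability at most $e^{-r/(8L^2)}=e^{-L}$ for this set and this $v$.

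Altogether, (4.6) fails with probability at most $T^2e^{-L^3}+TnLe^{-L}=o(1)$. Also $T=2^{L+1}-2\ge2^{n^{1/4}/3}$ for large $n$. Averaging over the seed and fixing suitable sets $R_{t,p}$ completes the proof. ∎

### 4.4. A matching upper bound.

The following rule adapts the sampling of facets in [12, 8]. Returning to an earlier iterate is not permitted in Algorithm 2.1, so we draw the position of the sampled index in advance.

Let $x$ denote the current iterate. A *pivot on $i$* is an iteration with $W=\{i\}$. The procedure below is called with $\operatorname{supp}x\subseteq G$ and $G\setminus\operatorname{supp}x\subseteq Z\subseteq G$. A call is *interrupted*, together with its subcalls, as soon as a pivot makes $x_j=0$ for some $j\in G\setminus Z$. A call that returns without interruption leaves $x$ optimal on $\Omega_G$.

**Algorithm 4.1** Solve$(G,Z)$

1. If $V(x)\cap G=\emptyset$, return.
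2. Put $\sigma=\lceil|Z|/2\rceil$ and draw $\tau$ uniformly from $[\sigma]$. Let $Y$ be the list of the indices in $G\setminus\operatorname{supp}x$, in increasing order.
3. While $|Y|<\tau$, call Solve$(G,Y)$. If it returns, return. If it is interrupted, append to $Y$, in increasing order, the indices $j\in G\setminus Y$ with $x_j=0$.
4. Let $i$ be the $\tau$th entry of $Y$, so that $x_i=0$. Call Solve$(G\setminus\{i\},Z\setminus\{i\})$.
5. If $i\in V(x)$, pivot on $i$. Go to step 1.

THEOREM 4.6. *Under Assumption 2.1, and for every face solver, Solve$([n],[n])$ solves (1.1) in at most $e^{24\sqrt n}$ expected iterations.*

*Proof.* The outermost call is never interrupted. Let $w(z)$ be the largest expected number of pivots in a call with $|Z|\le z$. Fix $z\ge1$ and put $A=1+\sum_{1\le y<z/2}w(y)$.

Write $f_G=\min_{\Omega_G}f$. In a call Solve$(G,Z)$, say that $j\in Z$ is *live* if $f_{G\setminus\{j\}}\le f(x)$. The set of live indices only shrinks. An index of $Z$ that is zero now, or becomes zero later in the call, is live now.

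Put $\chi(u)=e^{6\sqrt u}$. We show by induction on $u$ that a call with $|Z|\le z$, standing at step 1 with $u$ live indices, makes at most $A\chi(u)$ further pivots in expectation. If $u=0$, then $\operatorname{supp}x=G$ and the call returns.

Let $u\ge1$. The calls in step 3 use lists of distinct sizes below $z/2$, so they cost at most $A-1$ in expectation. An index that is live for the call in step 4 is live for the present call and differs from the live index $i$. That call therefore costs at most $A\chi(u-1)$. Step 5 costs at most one pivot.

To bound the remainder, fix the random choices inside step 3 and imagine running that step with $\tau=\sigma$. Let $y_1,\dots,y_q$ be the entries it produces before the present call ends, truncated to the first $\sigma$. All were live at step 1, so $q\le u$. If $\tau>q$, the call ends in step 3. Otherwise $i=y_\tau$.

Order the $y_j$ by nonincreasing value of $f_{G\setminus\{y_j\}}$. After a pivot in step 5 we have $f(x)<f_{G\setminus\{i\}}$. So if $i$ is the $j$th in this order, at most $u-j$ indices remain live. If there is no pivot, the call returns. Each position has probability $1/\sigma\le2/u$, so the total expected cost is at most

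$$A\Big(1+\chi(u-1)+\frac2u\sum_{j=0}^{u-1}\chi(j)\Big).$$

This is at most $A\chi(u)$, because

$$\frac1{\chi(u)}\le\frac1{12\sqrt u},\qquad \frac{\chi(u-1)}{\chi(u)}\le e^{-3/\sqrt u}\le1-\frac3{4\sqrt u},\qquad \sum_{j=0}^{u-1}\chi(j)\le\int_0^u\chi\le\frac{\sqrt u}3\chi(u).$$

Consequently $w(z)\le Ae^{6\sqrt z}$. Induction on $z$, with $z\le e^{\sqrt z}$, gives

$$w(z)\le z\,e^{24\sqrt{z/2}}\,e^{6\sqrt z}\le e^{24\sqrt z}.\qquad∎$$

COROLLARY 4.7. *For Algorithm 2.1, in the worst case over functions satisfying Assumption 2.1 and their face solvers, the optimal number of iterations is $2^{\Theta(n)}$ for deterministic release rules. The optimal expected number is $2^{\Theta(\sqrt n)}$ for randomized release rules.*

*Proof.* Combine Theorem 3.1 with the bound $2^n$ of section 2.1, and Theorem 4.3 with Theorem 4.6. ∎

## 5. Concluding remarks.

No release rule based on local information makes Algorithm 2.1 polynomial on smooth strongly convex problems. On convex problems with a black-box face solver, randomization lowers the exponent from order $n$ to order $\sqrt n$ and no further. Since Algorithm 4.1 releases one bound at a time and uses only signs, block releases and higher derivatives can improve at most the constant in that exponent.

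Our hard functions have a minimizer in $[0,1]^n$ and gradients of norm $2^{O(n)}$ on that cube. Cutting plane methods [17] therefore minimize them to accuracy $\varepsilon$ with a number of function and gradient evaluations polynomial in $n$ and $\log(1/\varepsilon)$. The difficulty thus comes from the structure of Algorithm 2.1. For strongly convex functions, the optimal randomized exponent lies between order $n^{1/4}$ and order $n^{1/2}$, and we have not determined it.
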